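\documentclass[reqno,10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assump}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\numberwithin{thm}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\caA}{\mathcal{A}}
\newcommand{\caD}{\mathcal{D}}
\newcommand{\caG}{\mathcal{G}}
\newcommand{\caN}{\mathcal{N}}
\newcommand{\caP}{\mathcal{P}}
\newcommand{\caR}{\mathcal{R}}
\newcommand{\caS}{\mathcal{S}}
\newcommand{\bsa}{{\boldsymbol a}}
\newcommand{\bsb}{{\boldsymbol b}}
\newcommand{\bse}{{\boldsymbol e}}
\newcommand{\bsg}{{\boldsymbol g}}
\newcommand{\bsh}{{\boldsymbol h}}
\newcommand{\bsu}{{\boldsymbol u}}
\newcommand{\bsv}{{\boldsymbol v}}
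\newcommand{\bsw}{{\boldsymbol w}}
\newcommand{\bsx}{{\boldsymbol x}}
\newcommand{\bsy}{{\boldsymbol y}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Limits of Spectral Detection in the Spiked Rectangular Models\\ with Non-Smooth Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study what the singular values of a rank-one spiked rectangular matrix reveal about a subcritical signal when the noise is not smooth. We assume that the aspect ratio tends to $d_0\neq1$, that the spike is delocalized, and that the i.i.d.\ noise has all moments, has regular tails, and dominates a continuous density of mass larger than $\min(d_0,1/d_0)$. The noise may have jumps, poles, and atoms. For both the additive and the multiplicative model, we find the joint law of all singular values up to $o(1)$ in total variation. It follows that the test of Jung, Chung, and Lee, which uses one linear spectral statistic, has asymptotically the smallest error among all tests based on the spectrum. For the additive model with sign spikes and smooth symmetric noise, we also find the smallest error after a regular odd entrywise transformation, which need not be monotone. The main step shows that the Gram matrix of non-smooth noise is, up to any power of $1/N$ in total variation, the Gram matrix of noise with a Gaussian component.
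\end{abstract}

\section{Introduction}\label{sec:intro}

Many procedures for finding a low-rank signal in a large data matrix use only the singular values of the data. Their performance is usually studied in spiked random matrix models \cite{Johnstone}. Let $X$ be an $M\times N$ matrix with i.i.d.\ centered entries of variance $N^{-1}$, where $M/N\to d_0$, and let $\bsu\in\R^M$ and $\bsv\in\R^N$ be unit vectors. We consider the two models treated by Jung, Chung, and Lee \cite{JCL}, in which $\lambda\geq0$ is the signal-to-noise ratio (SNR):
\begin{itemize}
\item the additive model, $Y=X+\sqrt\lambda\,\bsu\bsv^T$;
\item the multiplicative model, $Y=(I+\lambda\bsu\bsu^T)^{1/2}X$.
\end{itemize}

The top eigenvalue of $YY^T$ leaves the bulk when $\lambda>\sqrt{d_0}$, which is the Baik--Ben Arous--P\'ech\'e (BBP) transition \cite{BBP,BGN}. For testing $\lambda=0$ against $\lambda=\omega<\sqrt{d_0}$, a test based on a linear spectral statistic (LSS) was constructed in \cite{JCL}. The sum of its two error probabilities tends to
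\begin{equation}\label{eq:error}
\erfc\left(\frac14\sqrt{-\log\Big(1-\frac{\omega^2}{d_0}\Big)+\frac{\omega^2}{d_0}\Big(\frac2{w_4-1}-1\Big)}\right),
\end{equation}
where $w_4$ is the normalized fourth moment of the noise. No test does better in Gaussian noise with a uniformly random spike. In other noise, the argument of \cite{JCL} shows that no other analytic LSS does better.

Formula \eqref{eq:error} needs no regularity of the noise, whereas the difficulty of the testing problem depends strongly on it. In uniform noise, for instance, an additive spike with entries of equal size pushes some data entries out of the support, and it can be detected at every positive SNR. Hence \eqref{eq:error} cannot be matched by a lower bound for the full data, and one has to understand the law of the spectrum itself. Non-smooth noise also arises from the entrywise transformations proposed in \cite{JCL}. For the bimodal noise used in the experiments there, the optimal transformation is not monotone, and the transformed entries have an unbounded density. This leads to two questions:
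\begin{itemize}
\item Can some function of the singular values exploit jumps, poles, or atoms of the noise, and so improve on \eqref{eq:error} or on the BBP threshold?
\item How small can the error be if the data are first transformed entrywise, and then an arbitrary function of the spectrum is used?
\end{itemize}

\subsection{Main contributions}

We assume that $d_0\neq1$ and that the entries of the spike are at most $N^{-\phi}$ in size for some $\phi>0$. The noise has all moments, has regular tails, and dominates a continuous density of mass larger than $\min(d_0,1/d_0)$; see Assumption \ref{assump}. Every bounded noise with an almost everywhere continuous density qualifies. Under these assumptions we prove the following.
\begin{itemize}
\item The smaller of the two Gram matrices of $X$ is within any power of $1/N$, in total variation, of the Gram matrix of i.i.d.\ noise with a Gaussian component of relative variance $N^{-\epsilon}$ (Theorem \ref{thm:smooth}).
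\item The spectra of any two subcritical models are mutually contiguous, and their likelihood ratio is asymptotically an explicit function of the LSS (Theorem \ref{thm:LR}).
\item The error \eqref{eq:error} is the asymptotic minimum over all measurable tests based on the spectrum, in both models (Theorem \ref{thm:test}). For the additive model with sign spikes and smooth symmetric noise, we also find the minimum after any regular odd entrywise transformation (Theorem \ref{thm:trans}).
\end{itemize}
Some continuity of the noise is necessary. With discrete noise and a uniformly random spike, the spectrum detects the signal at every positive SNR (Remark \ref{rem:discrete}).

The first item is the main new step. The usual way to create a Gaussian component at a small cost in total variation is the reverse heat flow \cite{EPRSY}, which approximates the law of the whole matrix. This is impossible here, since a matrix of uniform entries is asymptotically singular to every matrix with such a Gaussian component.

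Instead we use the redundancy in the Gram matrix. Suppose that $M<N$. Given the other rows, a row of $X$ enters $XX^T$ only through $M-1$ linear forms and its norm. If more than $M$ of its coordinates come from the continuous part of the noise, then a change in any one entry can be offset by moving each of these coordinates very slightly. As a result, the probability of any event determined by $XX^T$ depends on a single entry almost like an entire function. On bounded intervals it is extremely close to a polynomial of degree $o(\log N)$. It therefore suffices to match that many moments of the noise locally, which leaves room for a Gaussian component.

\subsection{Related works}

For Gaussian noise, the likelihood ratio of the spectrum is a spherical integral, and its limit was found by Onatski, Moreira, and Hallin \cite{OMH}; see also \cite{JO,MRZ,EAJ}. Optimization within the class of LSS was carried out in \cite{Dobriban,JCL}, and for transformed matrices in \cite{JCL2}.

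For smooth non-Gaussian noise, Perry, Wein, Bandeira, and Moitra \cite{PWBM} showed that the Fisher information governs the threshold for the full data in the Wigner case. In the additive rectangular model, Choo and Lee \cite{CL} found the limit of the likelihood ratio of the full data. Choo, Han, and Lee \cite{CHL} attained the resulting error with an efficient test and showed that the transformed LSS test usually does not attain it. These works concern smooth noise, and they do not identify the best error of a general function of the spectrum.

Universality in total variation for Gram matrices with log-concave entries was proved by Bubeck and Ganguly \cite{BG} when $N$ exceeds $M^3$ by logarithmic factors. In the proportional regime, four moment theorems in the style of Tao and Vu \cite{TV} compare smooth functions of a few eigenvalues, which is not enough to control arbitrary tests.

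We borrow several ideas. Splitting off a smooth part of a law is standard in limit theorems in total variation; see \cite{BC}. Appendix \ref{app:relax} is a static counterpart of the homogenization of Dyson Brownian motion \cite{BEYY,LSY}. It uses an analogue of Bourgade's observable \cite{Bourgade} and of an inequality of Biane \cite{Biane}. The interpolation in Appendix \ref{app:LR} is that of Knowles and Yin \cite{KY}.

\subsection{Organization of the paper}

Section \ref{sec:prelim} gives the assumptions and recalls the Gaussian limit of the LSS. Section \ref{sec:main1} contains the results in total variation, and Section \ref{sec:main2} the lower bounds for detection. Section \ref{sec:concl} lists what remains open. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definition of the model}

Throughout, $d=M/N\to d_0\in(0,\infty)\setminus\{1\}$, and
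\[
n=\min(M,N),\qquad n'=\max(M,N),\qquad r_0=\min(d_0,1/d_0).
\]
The variables $\sqrt NX_{ij}$ are i.i.d.\ with a law $\caP$ of mean $0$ and variance $1$, whose third and fourth moments are $w_3$ and $w_4$.

\begin{assump}\label{assump}
The spikes are deterministic unit vectors with $\|\bsu\|_\infty,\|\bsv\|_\infty\leq N^{-\phi}$ for a constant $\phi\in(0,\frac14]$. The noise satisfies the following conditions.
\begin{enumerate}
\item All moments of $\caP$ are finite.
\item There is a continuous function $g_0\geq0$ with $\caP(\dd x)\geq g_0(x)\,\dd x$ and $\int g_0>r_0$.
\item Outside a bounded interval, $\caP$ has a density $g$. On each of the two half-lines, either $g$ is monotone (possibly zero), or $g$ is positive and $C^1$ with $|g'(x)/g(x)|\leq C|x|^C$.
\end{enumerate}
We allow $\caP$ to depend on $N$, provided that $g_0$, the interval, the constant $C$, and the moment bounds do not, and that the third and fourth moments are $w_3+O(N^{-1/2})$ and $w_4+O(N^{-1/2})$.
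\end{assump}

If $\caP$ has an almost everywhere continuous density $g$, then condition 2 holds for every $d_0\neq1$. Indeed, the continuous functions $\inf_y(g(y)+k|x-y|)$ increase to $g$ almost everywhere as $k\to\infty$. Thus the uniform, Laplace, exponential, gamma, and beta laws are covered after standardization, as is the smooth noise of \cite[Assumption 3.1]{JCL}. On a bounded interval, the part of $\caP$ above $g_0$ is arbitrary. For example, if $d_0=1/2$, we may take a mixture of $60\%$ uniform and $40\%$ Rademacher noise. Note that condition 2 gives $w_4-1-w_3^2\geq\int(x^2-w_3x-1)^2g_0(x)\,\dd x>0$.

To treat transformed matrices, we include a scale factor close to $1$.

\begin{defn}[Subcritical model]\label{defn:model}
A subcritical model with parameter $\vartheta=(w_4,\beta,\alpha)$ is a sequence of matrices
\[
Y=\sigma\big(X+\sqrt\lambda\,\bsu\bsv^T\big)\qquad\text{or}\qquad Y=\sigma(I+\lambda\bsu\bsu^T)^{1/2}X
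\]
satisfying Assumption \ref{assump}, where $\lambda/\sqrt d\to\beta\in[0,1)$, $\sigma>0$, and $\sqrt{MN}(\sigma^2-1)\to\alpha\in\R$. The \emph{spectrum} of $Y$ is the vector $\mu_1\geq\dots\geq\mu_n$ of its squared singular values.
\end{defn}

\subsection{Linear spectral statistics}\label{subsec:LSS}

Let $d_\pm=(1\pm\sqrt d)^2$. The Marchenko--Pastur measure, normalized to have mass $n$, is
\[
\varrho(\dd x)=N\,\frac{\sqrt{(x-d_-)(d_+-x)}}{2\pi x}\,\mathbf 1_{[d_-,d_+]}(x)\,\dd x .
\]
With $T_j$ the Chebyshev polynomials of the first kind, set
\[
P_j(x)=2T_j\Big(\frac{x-1-d}{2\sqrt d}\Big),\qquad \zeta_j=\sum_{k=1}^nP_j(\mu_k)-\int P_j\,\dd\varrho\qquad(j\geq1).
\]
The limiting law of $\zeta=(\zeta_j)$ in a subcritical model is the product measure $\Gamma_\vartheta=\bigotimes_{j\geq1}\caN(m_j,\nu_j)$, where
\begin{equation}\label{eq:Gamma}
m_j=\mathbf 1_{j\text{ even}}+(w_4-3)\mathbf 1_{j=2}+\beta^j+\alpha\mathbf 1_{j=1},\qquad
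\nu_j=2j+(w_4-3)\mathbf 1_{j=1}.
\end{equation}
For $\sigma=1$ this is the central limit theorem of \cite{JCL}; see also Lemma \ref{lem:CLT}. The term $w_4-3$ in the mean is printed there with the opposite sign. The sign in \eqref{eq:Gamma} agrees with \cite{CHL} and with the identity $\E\Tr(XX^T)^2=M(1+d)+d(w_4-2)$. It affects the critical value of the test, but not \eqref{eq:error}.

The measures $\Gamma_\vartheta$ are mutually absolutely continuous and depend continuously on $\vartheta$ in total variation. The logarithm of $\dd\Gamma_{\vartheta_1}/\dd\Gamma_{\vartheta_0}$ is a quadratic polynomial in $\zeta_1$ plus a linear form with geometrically decaying coefficients.

\section{Main Result I - The Spectrum in Total Variation}\label{sec:main1}

\subsection{Smoothing of the Gram matrix}

In the next theorem we transpose $X$ if necessary, so that it has size $n\times n'$.

\begin{thm}\label{thm:smooth}
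Let $\caP$ satisfy Assumption \ref{assump}. Fix $D>0$ and $\epsilon\in(0,\phi/4]$, and let $t=N^{-\epsilon}$. There is a centered law $\wh\caP$, depending on $N$ and with every moment bounded uniformly in $N$, with the following properties.
\begin{itemize}
\item The first four moments of $\wh\caP*\caN(0,t)$ and of $\caP$ differ by $O(N^{-D})$.
\item If $\sqrt N\wt X$ has i.i.d.\ entries with law $\wh\caP*\caN(0,t)$, then for every unit vector $\bsw\in\R^{n'}$ with $\|\bsw\|_\infty\leq N^{-\phi}$,
\[
d_{TV}\Big((XX^T,X\bsw),\ (\wt X\wt X^T,\wt X\bsw)\Big)=O(N^{-D}).
\]
\end{itemize}
\end{thm}

The proof is in Appendix \ref{app:smooth}. The vector $\bsw$ is included because the spectrum of a spiked matrix is a function of such a pair.

\begin{rem}
The mass $r_0$ in Assumption \ref{assump} is optimal for Theorem \ref{thm:smooth} up to a factor of $2$. Suppose that the non-atomic part of $\caP$ has mass less than $r_0/2$. With probability tending to one, fewer than $n(n+1)/2$ entries then lie off the atoms. On this event $XX^T$ belongs to a fixed countable union of polynomial images of spaces of lower dimension, which is a Lebesgue null set. On the other hand, $\wt X\wt X^T$ has a density.
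\end{rem}

\subsection{Likelihood ratio of the spectrum}

\begin{thm}\label{thm:LR}
Consider two subcritical models of the same size, with parameters $\vartheta_0$ and $\vartheta_1$. They may differ in type, noise, and spike. Let $\p_0$ and $\p_1$ be the laws of their spectra. Then $\p_0$ and $\p_1$ are mutually contiguous,
\[
\log\frac{\dd\p_1}{\dd\p_0}-\log\frac{\dd\Gamma_{\vartheta_1}}{\dd\Gamma_{\vartheta_0}}(\zeta)\to0
\]
in probability under both laws, and $d_{TV}(\p_0,\p_1)\to d_{TV}(\Gamma_{\vartheta_0},\Gamma_{\vartheta_1})$.
\end{thm}

Here $\dd\p_1/\dd\p_0$ is the ratio of the densities with respect to $\p_0+\p_1$. If $\p_0$ comes from pure Gaussian noise, it is the Laguerre orthogonal ensemble, and the theorem describes the joint law of all singular values in the other model. For example, without a spike and with $\sigma=1$, the density with respect to the Laguerre ensemble is
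\[
\sqrt{\frac2{w_4-1}}\,\exp\left(\frac{w_4-3}{4(w_4-1)}\,\zeta_1^2+\frac{w_4-3}4\,(\zeta_2-1)-\frac{(w_4-3)^2}8+o(1)\right),
\]
where the error tends to zero in probability.

The proof has three steps. Theorem \ref{thm:smooth} first reduces the problem to matrices $A+\sqrt tZ$ with $Z$ Gaussian. Next, we show that the probability of any spectral event for $A+\sqrt tZ$ is, up to a small error, a Lipschitz function of about $t^{-2}$ statistics $\zeta_j(A)$. Finally, such functions are insensitive to a change of the noise that preserves four moments. We can therefore increase $t$ to a small constant, and then the ordinary central limit theorem for $\zeta(A)$ finishes the argument. The details are in Appendices \ref{app:relax} and \ref{app:LR}.

\section{Main Result II - Lower Bounds for Weak Detection}\label{sec:main2}

We test $\boldsymbol H_0:\lambda=0$ against $\boldsymbol H_1:\lambda=\omega$, with $\sigma=1$ and the same noise under both hypotheses. The \emph{error} of a test is the sum of its Type-I and Type-II error probabilities. The theorems of this section are proved in Appendix \ref{app:test}.

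\subsection{Tests based on the spectrum of the data}

Let $\beta=\omega/\sqrt{d_0}$. The statistic of \cite{JCL} is $L_\omega=\sum_kf_\omega(\mu_k)-\int f_\omega\,\dd\varrho$, where
\[
f_\omega(x)=\frac\omega d\Big(\frac2{w_4-1}-1\Big)x-\log\Big(\Big(1+\frac d\omega\Big)(1+\omega)-x\Big).
\]
The test rejects $\boldsymbol H_0$ when $L_\omega$ exceeds
\[
m_\omega=-\log(1-\beta^2)+\frac{\beta^2}2\Big(\frac2{w_4-1}+w_4-4\Big).
\]

\begin{thm}\label{thm:test}
Consider either model under Assumption \ref{assump}, with $d_0\neq1$ and $0<\omega<\sqrt{d_0}$. The log likelihood ratio of the spectrum equals $\frac12(L_\omega-m_\omega)+o(1)$ in probability under both hypotheses. The smallest error among all tests that are measurable functions of the spectrum converges to \eqref{eq:error}. In particular, no such test detects the signal reliably.
\end{thm}

The competing tests may depend on $\caP$, $\omega$, and the spike. Since the theorem holds for every sequence of delocalized spikes, the lower bound is uniform over them. It therefore also holds under any prior that is delocalized with probability tending to one, such as the spherical prior.

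As an example, take uniform noise, so that $w_4=9/5$, and an additive spike with $u_i=\pm M^{-1/2}$ and $v_j=\pm N^{-1/2}$. The best spectral test has limiting error
\[
\erfc\Big(\tfrac14\sqrt{-\log(1-\beta^2)+\tfrac32\beta^2}\Big),
\]
which is close to $1$ for small $\omega$. However, under $\boldsymbol H_1$ each $\sqrt NY_{ij}$ leaves $[-\sqrt3,\sqrt3]$ independently with probability of order $N^{-1/2}$. Looking at the largest entry thus gives vanishing error for every $\omega>0$.

\begin{rem}\label{rem:discrete}
The lower bound fails for discrete noise and the spherical prior. Under $\boldsymbol H_0$, $\Tr YY^T$ lies in a fixed countable set. Under $\boldsymbol H_1$, it equals $\Tr XX^T+2\sqrt\omega\,\bsu^TX\bsv+\omega$ or $\Tr XX^T+\omega\|X^T\bsu\|^2$. Given $X$, these variables have no atoms unless $XX^T$ is a multiple of the identity, an event of vanishing probability.
\end{rem}

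\subsection{Tests based on the spectrum of a transformed matrix}

Let the noise have a fixed positive, symmetric $C^1$ density $g$, with all moments finite and with $h=-g'/g$ polynomially bounded. We write $\E f=\int fg$. We call a transformation $q$ \emph{regular} if it satisfies the following conditions:
\begin{itemize}
\item $q$ is odd and $C^3$, its first three derivatives are polynomially bounded, and $\E q^2=1$;
\item $q'\neq0$ almost everywhere;
\item either $q$ is bounded or $\liminf_{x\to\infty}|q'(x)|>0$.
\end{itemize}
The transformed matrix has entries $\wt Y_{ij}=q(\sqrt NY_{ij})/\sqrt N$. Set
\[
M_q=\E q',\qquad H_q=\tfrac12\E(q^2)'',\qquad\beta_q=\omega M_q^2/\sqrt{d_0}.
\]

\begin{thm}\label{thm:trans}
Consider the additive model with $d_0\neq1$, $u_i=\pm M^{-1/2}$, $v_j=\pm N^{-1/2}$, and noise as above. If $q$ is regular and $\beta_q<1$, then the smallest error among all tests based on the spectrum of $\wt Y$ converges to $\erfc\big(\Delta_q/(2\sqrt2)\big)$, where
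\[
\Delta_q^2=\frac{\omega^2H_q^2}{d_0(\E q^4-1)}+\sum_{j\geq2}\frac{\beta_q^{2j}}{2j}.
\]
This limit is attained by an LSS of $\wt Y$.
\end{thm}

For the bimodal noise of \cite{JCL}, we have $h(x)=4x-2\sqrt3\tanh(2\sqrt3x)$. After normalization this function is regular. It has two critical points, so the density of the transformed noise has poles, although $g$ is analytic.

\begin{rem}
It was conjectured in \cite{JCL} that the LSS test becomes optimal after the entrywise transformation. Let $F_g=\E h^2$ and $G_g=\E(g''/g)^2$, and suppose that $\beta_*=\omega F_g/\sqrt{d_0}<1$. Under the assumptions of \cite{CHL}, a test that uses the entries attains the error $\erfc\big(\Delta_*/(2\sqrt2)\big)$, where
\[
\Delta_*^2=\frac{\omega^2G_g}{4d_0}+\sum_{j\geq2}\frac{\beta_*^{2j}}{2j};
\]
see \cite[Corollary 2.5]{CHL}. Since $M_q=\E[qh]$ and $2H_q=\E[(q^2-1)g''/g]$, the Cauchy--Schwarz inequality gives $\Delta_q\leq\Delta_*$. Equality requires that $q$ be a multiple of $h$ and that $g''/g$ be an affine function of $h^2$. By \cite[Theorem 2.6 and Corollary 2.7]{CHL}, this happens only if $g$ is Gaussian or a power of a hyperbolic secant. For every other $g$, the loss found in \cite{CHL} for the LSS therefore persists for every regular transformation and every function of the transformed spectrum.
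\end{rem}

\section{Conclusion and Future Works}\label{sec:concl}

Under Assumption \ref{assump}, the spectrum of a subcritical model depends on the noise only through its fourth moment, up to $o(1)$ in total variation. Hence no other use of the singular values improves on the test of \cite{JCL}, even for noise whose entries reveal the signal at every SNR.

Several cases are not covered. Our smoothing argument needs $d_0\neq1$, and it does not reach densities without a continuous minorant of sufficient mass. It would be interesting to know whether Theorem \ref{thm:LR} holds as soon as $\caP$ has a nonzero absolutely continuous part. For a small such part, the Gram matrix can be singular, so a proof would have to use the invariance of the spectrum on both sides. We have also not treated fully localized spikes, or the transformed multiplicative model, whose entries are dependent.

\appendix

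\section{Spectral estimates}\label{app:RMT}

A quantity is \emph{negligible} if it is $O(N^{-D})$ for every $D$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. Positive constants $c,C$ may change from line to line, and $N$ is always large.

\subsection{Preliminaries}

Define $\bar a_k\in[\sqrt{d_-},\sqrt{d_+}]$ by $\varrho([\bar a_k^2,\infty))=k$. For $\delta>0$, consider the convex set
\[
\caA_\delta=\big\{\bsa\in\R^n:\ |a_k-\bar a_k|\leq N^{-2/3+\delta}\min(k,n+1-k)^{-1/3}\text{ for all }k\big\}.
\]
We call a matrix \emph{rigid} if, for every $\delta>0$, its vector of singular values lies in $\caA_\delta$ w.o.p. Rigidity is preserved under multiplication by $1+O(N^{-1})$.

Let $G=(XX^T-z)^{-1}$ and $\caG=(X^TX-z)^{-1}$, and let $s(z)$ and $\mathfrak s(z)$ be the corresponding Marchenko--Pastur Stieltjes transforms with ratio $d$. If $z=1+d+\sqrt d(\theta+\theta^{-1})$ with $|\theta|<1$, then
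\begin{equation}\label{eq:MP}
1+zs(z)=-zs(z)\mathfrak s(z)=-\theta/\sqrt d.
\end{equation}
We use three known results.

\begin{lem}\label{lem:known}
Let the $\sqrt NX_{ij}$ be independent, with mean $0$, variance $1$, and uniformly bounded moments of each order. Let $d$ stay away from $0$, $1$, and $\infty$.
\begin{enumerate}
\item \cite[Theorem 2.10]{BEKYY} The matrix $X$ is rigid.
\item \cite[Theorems 3.6 and 3.7]{KY} Fix $\delta>0$ and deterministic unit vectors $\bsu,\bsv$. W.o.p., for all $z$ with $\delta\leq|z|\leq\delta^{-1}$ and $\dist(z,[d_-,d_+])\geq N^{-2/3+\delta}$,
\[
|\bsu^TG\bsu-s|+|\bsv^T\caG\bsv-\mathfrak s|+|\bsu^TGX\bsv|\leq N^{-1/7}.
\]
\item \cite{BS,LP,BWZ} Suppose that the entries have a common fixed law and $d\to d_0$. Let $P_j^0$ be $P_j$ with $d_0$ in place of $d$. If $f=\sum_{j\geq1}c_jP_j^0$ with real, geometrically decaying $c_j$, then
\[
\sum_kf(\mu_k)-\int f\,\dd\varrho\ \Rightarrow\ \caN\Big(\sum_jc_jm_j,\ \sum_jc_j^2\nu_j\Big),
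\]
where $m_j$ and $\nu_j$ are given by \eqref{eq:Gamma} with $\beta=\alpha=0$.
\end{enumerate}
\end{lem}

\subsection{Adding a spike}

We need a family that contains both models. We treat it by the determinant method of \cite{BGN}.

\begin{lem}\label{lem:spike}
Let $X$ be as in Lemma \ref{lem:known}, and let $A=X+\bsu(\gamma X^T\bsu+\bsv)^T$, where $\|\bsu\|=1$ and $|\gamma|,\|\bsv\|\leq C$. Suppose that $\beta=(2\gamma+\gamma^2+\|\bsv\|^2)/\sqrt d$ satisfies $|\beta|\leq1-c$. Then $A$ is rigid, and for each fixed $\rho\in(0,1)$, w.o.p.,
\[
\sup_j\rho^j\,|\zeta_j(A)-\zeta_j(X)-\beta^j|=o(1).
\]
\end{lem}

\begin{proof}
Let $\bsb=\gamma X^T\bsu+\bsv$. Since $AA^T-XX^T$ has rank at most two and $X^TGX=I+z\caG$,
\[
\frac{\det(AA^T-z)}{\det(XX^T-z)}=(1+\bsu^TGX\bsb)^2-z\,(\bsu^TG\bsu)(\bsb^T\caG\bsb).
\]
Write $\chi=1+zs$. By Lemma \ref{lem:known}(2), $\bsu^TGX\bsb=\gamma\chi+o(1)$ and $\bsb^T\caG\bsb=\gamma^2\chi+\|\bsv\|^2\mathfrak s+o(1)$. By \eqref{eq:MP}, the ratio is therefore
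\begin{equation}\label{eq:ratio}
(1+\gamma\chi)^2-\gamma^2\chi(\chi-1)+\|\bsv\|^2\chi+o(1)=1-\beta\theta+o(1).
\end{equation}

For small $\delta$, apply this on the ellipse $|\theta|=1-N^{-1/3+\delta/4}$. The ellipse encloses the $n$ nonzero eigenvalues of $XX^T$ but not the origin, and it meets the real axis within $CN^{-2/3+\delta/2}$ of $d_\pm$. The ratio has winding number zero along it, so $AA^T$ also has $n$ eigenvalues inside. This controls the two extreme singular values of $A$. The others interlace with those of $X$, because $A-X$ has rank at most one. Hence $A$ is rigid.

By the generating function of the Chebyshev polynomials, the ratio also equals
\[
\exp\Big(-\sum_{j\geq1}\frac{\theta^j}j\big(\zeta_j(A)-\zeta_j(X)\big)\Big)
\]
on $|\theta|\leq\rho'$, for any fixed $\rho'<1$. Take $\rho'>\rho$ close to $1$. Then \eqref{eq:ratio} holds on $|\theta|=\rho'$, and inside by the maximum principle. Taking logarithms and applying Cauchy's estimate proves the second claim.
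\end{proof}

Let $\ell^1_\rho$ be the space of sequences with norm $\sum_j\rho^j|\zeta_j|$. For a rigid matrix, $\zeta\in\ell^1_\rho$ w.o.p.; on the exceptional event we set $\zeta=0$.

\begin{lem}\label{lem:CLT}
In Lemma \ref{lem:spike}, suppose that the entries of $\sqrt NX$ have a common fixed law, that $d\to d_0$, and that $\beta$ converges to a limit in $[0,1)$, again denoted by $\beta$. If $\sqrt{MN}(\sigma^2-1)\to\alpha$, then $\zeta(\sigma A)\Rightarrow\Gamma_{(w_4,\beta,\alpha)}$ in $\ell^1_\rho$ for every $\rho\in(0,1)$.
\end{lem}

\begin{proof}
Let $\zeta_j^0$ be the centered LSS of $X$ for $P_j^0$. For each $\rho<1$ and each sequence of signs $\varepsilon_j$, the sum $\sum_j\varepsilon_j\rho^j\zeta_j^0$ is tight by Lemma \ref{lem:known}(3). By dominated convergence it is also tight for independent random signs. The Paley--Zygmund inequality then shows that $\sum_j\rho^{2j}(\zeta_j^0)^2$ is tight.

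Consequently, the supremum of the centered LSS over all analytic functions bounded by $1$ on a fixed complex neighborhood of the limiting support is tight. It follows that $\zeta_j(X)-\zeta_j^0\to0$ in probability for each $j$, and that $\sup_j\rho^j|\zeta_j(X)|$ is tight for each $\rho<1$. This proves the claim for $X$, and Lemma \ref{lem:spike} gives it for $A$.

Multiplication by $\sigma$ changes $\zeta_j$ by $O(\rho^{-j})$ for every $\rho<1$. For fixed $j$, the change is
\[
(\sigma^2-1)\int xP_j'(x)\,\varrho(\dd x)+o(1)=(\sigma^2-1)\sqrt{MN}\,\mathbf 1_{j=1}+o(1),
\]
by the orthogonality of the Chebyshev polynomials of the second kind.
\end{proof}

\section{Proof of Theorem \ref{thm:smooth}}\label{app:smooth}

Since $D$ is arbitrary, it suffices to prove the bound $O(N^{2-D})$ in total variation. Set
\[
K=\lceil3D\log N/\log\log N\rceil,
\]
so that $C^K=N^{o(1)}$ for every constant $C$. Let $\kappa$ be $\caN(0,t)$ conditioned on $[-t^{1/3},t^{1/3}]$. Its distance from $\caN(0,t)$ in total variation is negligible.

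\subsection{Splitting the noise}

Let $g_r(x)=\min_{|y-x|\leq2r}g_0(y)$. By monotone convergence, we can fix $r>0$ and $p$ with $r_0<p<\int g_r$. Let $\pi$ be the probability law with density proportional to $g_r$. Define a probability density $b$ by
\[
b(x)=\wt b(x)\mathbf 1_{|x|<r},\qquad\wt b(x)=c\,(r^2-x^2)^{k_0},\qquad k_0=\lceil4(D+1)/\phi\rceil,
\]
and put $\caS=\pi*b*\kappa$. Since $b*\kappa$ is supported in $[-2r,2r]$, we have $g_r*b*\kappa\leq g_0$, and so $p\caS\leq(1-c)\caP$. Thus
\begin{equation}\label{eq:split}
\caP=p\caS+(1-p)\caR,\qquad c\caP\leq\caR\leq C\caP,
\end{equation}
for a probability law $\caR$.

We record two properties of $b$. For $|y|\leq1$,
\begin{align}
\int\big|b(x-y)-\wt b(x-y)\mathbf 1_{|x|<r}\big|\,\dd x&\leq C|y|^{k_0+1}&&(y\text{ real}),\label{eq:b1}\\
\int_{-r}^r|\wt b(x-y)|\,\dd x&\leq1+C|y|^2&&(y\text{ complex}).\label{eq:b2}
\end{align}
The integrand in \eqref{eq:b1} vanishes unless $x-y$ is within $|y|$ of $\pm r$, which gives the first bound. For \eqref{eq:b2}, use $|\wt b(x-y)|\leq|b(x)-yb'(x)|+C|y|^2$ and
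\[
|b-yb'|\leq b-(\re y)\,b'+|y|^2\,(b')^2/(2b),
\]
together with $\int b'=0$ and $\int(b')^2/b<\infty$.

\subsection{Dependence on a single entry}

\begin{lem}\label{lem:poly}
Let the entries of the $n\times n'$ matrix $\sqrt NX$ be independent, with mean $0$, variance $1$, and uniformly bounded moments. Suppose that the law of each entry dominates $p\caS$. Let $\varphi$ be a measurable function of $(XX^T,X\bsw)$ with values in $[0,1]$, and let $\psi(\xi)$ be its expectation when $\sqrt NX_{ij}$ is set equal to $\xi$. Fix $R>0$. For every $|\xi_0|\leq N^{1/4}$, there is a polynomial $Q$ of degree at most $K$ with
\[
\sup_{|\xi-\xi_0|\leq R}|\psi(\xi)-Q(\xi)|\leq CN^{-D}.
\]
The constant does not depend on $\varphi$, $i$, $j$, or $\xi_0$.
\end{lem}

\begin{proof}
Let $\bsx$ be row $i$ of $\sqrt NX$ with $x_j=\xi_0$. Let $X'$ consist of the other rows of $X$, and let $B$ be the $n\times n'$ matrix obtained by appending the row $\bsw^T$ to $X'$. Given $X'$, we may write $\varphi=\varphi(B\bsx,\|\bsx\|^2)$.

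We generate each $x_l$, $l\neq j$, by first deciding with probability $p$ whether to draw it from $\caS$. Let $S$ be the set of the selected indices. By Hoeffding's inequality, $|S|\geq(1+c)n$ and $\|\bsw_S\|^2\geq p/2$ w.o.p. At negligible cost we replace $\kappa$ by $\caN(0,t)$ in these coordinates. Thus
\[
x_l=c_l+\eta_l+\sqrt t\,g_l\qquad(l\in S),
\]
with independent $c_l\sim\pi$, $\eta_l\sim b$, and standard Gaussian $g_l$.

\emph{Step 1: a delocalized compensating vector.} Let $\wh\bsw=\bsw_S/\|\bsw_S\|$. Given $S$, apply Lemma \ref{lem:spike} to a multiple of the $|S|\times(n-1)$ matrix $(X_S')^T$, with $\bsu=\wh\bsw$, $\gamma=-1$, and $\bsv=0$. Here $|\beta|=\sqrt{(n-1)/|S|}\leq1-c$. We find that, w.o.p., all $n-1$ singular values of $X_S'(I-\wh\bsw\wh\bsw^T)$ are at least $c$.

Hence $B_S$ has a right inverse of bounded norm: solve the last equation with a multiple of $\bsw_S$, and then the others with a vector orthogonal to $\bsw_S$. So its pseudo-inverse satisfies $\|B_S^+\|\leq C$. Define $\bsy=B_S^+B\bse_j\in\R^S$, extended by zero outside $S$. Then
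\[
B(\bse_j-\bsy)=0,\qquad\bsy\perp\ker B_S,\qquad\|\bsy\|\leq C .
\]
The vector $B\bse_j$ consists of the column $X'\bse_j$, which is independent of $B_S$ and $\bsx$, and one coordinate of $\bsw$. Moment bounds for sums of independent variables show that, for any $\delta>0$ and any $\bsa\in\R^S$ determined by $S$ and $\bsx$, we have $|\langle\bsa,\bsy\rangle|\leq N^{-\phi+\delta}\|\bsa\|$ w.o.p. In particular, w.o.p.,
\begin{equation}\label{eq:deloc}
\|\bsy\|_\infty\leq N^{-\phi/2},\qquad|\langle\bsx,\bsy\rangle|\leq\tfrac12N^{1/2-7\phi/8}.
\end{equation}
From now on we discard the pairs $(X',S)$ for which one of the bounds that do not involve $\bsx$ fails.

\emph{Step 2: the norm of the row.} Let $\E_0$ denote the expectation over the component of $(g_l)$ in $\ker B_S$, and set
\[
F(a)=\E_0\,\varphi(B\bsx,\|\bsx\|^2+a).
\]
Neither $B\bsx$ nor $\langle\bsx,\bsy\rangle$ depends on this component. Under $\E_0$, the variable $\|\bsx\|^2$ is the sum of $t\chi^2_k$ and an independent variable, where $k=|S|-n-1\geq cN$. The $m$-th derivative of the $\chi_k^2$ density has $L^1$ norm at most $C_mk^{-m/2}$. To see this, write the density as a convolution of $m$ chi-square densities, each unimodal with maximum $O(k^{-1/2})$. Therefore
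\begin{equation}\label{eq:F}
\|F^{(m)}\|_\infty\leq C_m(t\sqrt N)^{-m}.
\end{equation}

\emph{Step 3: change of variables.} Let $\xi$ be real with $|\xi|\leq\log N$. In the integral that defines $\psi(\xi_0+\xi)$, substitute $\eta-\xi\bsy$ for $\eta$. The row becomes $\bsx+\xi(\bse_j-\bsy)$. Its image under $B$ is $B\bsx$, and its squared norm is $\|\bsx\|^2+U(\xi)$, where
\[
U(\xi)=2\xi\big(\xi_0-\langle\bsx,\bsy\rangle\big)+\xi^2(1+\|\bsy\|^2).
\]
The substitution changes $\langle\bsx,\bsy\rangle$ by $O(\log N)$. By \eqref{eq:deloc}, we may therefore insert the indicator of the event $\Omega=\{|\langle\bsx,\bsy\rangle|\leq N^{1/2-7\phi/8}\}$ in the new variables. Up to a negligible error,
\[
\psi(\xi_0+\xi)=\E\int\mathbf 1_\Omega\,F(U(\xi))\prod_{l\in S}b(\eta_l-\xi y_l)\,\dd\eta,
\]
where $\E$ acts on the variables other than $\eta$. Note that $\Omega$ and $F$ do not depend on $\xi$.

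On $\Omega$ we have $|U(\xi)|\leq N^{-\phi/2}\,t\sqrt N$, even for complex $|\xi|\leq\log N$. By \eqref{eq:F}, we can replace $F$ by its Taylor polynomial $\wt F$ of degree $k_0$ at $0$, with error $O(N^{-D})$. Moreover $|\wt F(U(\xi))|\leq2$ for all such complex $\xi$. By \eqref{eq:b1} and \eqref{eq:deloc}, we can then replace each factor $b(\eta_l-\xi y_l)$ by $\wt b(\eta_l-\xi y_l)\mathbf 1_{|\eta_l|<r}$, with total error
\[
O\big(N(N^{-\phi/2}\log N)^{k_0+1}\big)=O(N^{-D}).
\]
The resulting expression $\wt\psi(\xi)$ is a polynomial in $\xi$. By \eqref{eq:b2},
\[
|\wt\psi(\xi)|\leq2\,\E\prod_{l\in S}\big(1+C|\xi|^2y_l^2\big)\leq2e^{C|\xi|^2}\qquad(\xi\in\mathbb C,\ |\xi|\leq\log N).
\]
We apply Cauchy's estimate on the circle $|\xi|=\sqrt K$. On $[-R,R]$, the Taylor polynomial of $\wt\psi$ of degree $K$ has error at most $Ce^{CK}(R/\sqrt K)^K=N^{-3D/2+o(1)}$. This proves the lemma.
\end{proof}

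\subsection{Local moment matching}

Let $\ell=t^{1/10}$. Fix a large interval $I_0=[-R_0,R_0)$ and a small constant $\epsilon'>0$. The \emph{cells} are $I_0$ and consecutive intervals of length $\ell$ on both sides of it, up to distance $N^{\epsilon'}$ from the origin. The part $\caR_{\rm far}$ of $\caR$ outside the cells has negligible mass and negligible moments.

To each cell $I$ we attach an interval $I'$, contained in the union of the cells, such that
\begin{equation}\label{eq:support}
\caR(\dd x)\geq c\,\caR(I)\,\dd x\quad\text{on }I'.
\end{equation}
For $I_0$, we take a fixed subinterval on which $g_0$ is bounded below. For any other cell, we take the adjacent interval of length $\ell$ on the side of the origin. For a monotone tail, \eqref{eq:support} follows from \eqref{eq:split}. For the other kind of tail, it follows because $\log g$ varies by $O(\ell N^{C\epsilon'})=O(1)$ on $I\cup I'$ when $\epsilon'$ is small. Every point lies in at most two of the intervals $I'$.

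Equip the polynomials of degree at most $K$ with the supremum norm on the interval $I\cup I'$, and let $\mathcal CQ=Q*\kappa$. Markov's inequality $\|Q'\|\leq2K^2\ell^{-1}\|Q\|$ and Taylor's formula give
\[
\|\mathcal CQ-Q\|\leq\big(e^{2K^2t^{1/3}/\ell}-1\big)\|Q\|.
\]
Hence $\mathcal C$ is invertible and $\|\mathcal C^{-1}Q-Q\|\leq CK^2t^{1/3}\ell^{-1}\|Q\|$. Since $|I\cup I'|\leq C|I'|$, expansion in the Legendre polynomials of $I'$ gives $\|Q\|\leq C^K|I'|^{-1}\int_{I'}|Q|$. By the Hahn--Banach theorem, there is a function $f_I$ supported on $I'$ such that
\[
\int Qf_I\,\dd x=\int_I(\mathcal C^{-1}Q-Q)\,\dd\caR\quad(\deg Q\leq K),\qquad
\|f_I\|_\infty\leq C^Kt^{1/3}\ell^{-2}\,\caR(I)=o(1)\,\caR(I).
\]

Let $\caR_I=\caR|_I+f_I\,\dd x$. By \eqref{eq:support}, the measure $\sum_I\caR_I$ is nonnegative and at most $2\caR$. By construction, each signed measure $\caR_I*\kappa-\caR|_I$ annihilates the polynomials of degree at most $K$. It is supported in an interval of bounded length and has total mass at most $3\caR(I)$ in absolute value. Thus
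\[
\caP'=p\caS+(1-p)\Big(\sum_I\caR_I*\kappa+\caR_{\rm far}\Big)
\]
is a probability law that dominates $p\caS$ and has the same first $K$ moments as $\caP$.

We now change the laws of the entries from $\caP$ to $\caP'$, one at a time. Lemma \ref{lem:poly} applies to every intermediate matrix. Using it on each cell, we see that one replacement changes $\E\varphi$ by at most
\[
\sum_I\Big|\int\psi\,\dd\big(\caR_I*\kappa-\caR|_I\big)\Big|\leq CN^{-D}\sum_I\caR(I)\leq CN^{-D}.
\]
The total change is $O(N^{2-D})$, uniformly in $\varphi$. Finally, set
\[
\wh\caP=p\,\pi*b+(1-p)\Big(\sum_I\caR_I+\caR_{\rm far}\Big).
\]
This law is centered and has bounded moments. The laws $\wh\caP*\caN(0,t)$ and $\caP'$ differ negligibly, both in total variation and in each fixed moment. This proves Theorem \ref{thm:smooth}. \qed

\section{The effect of a Gaussian component}\label{app:relax}

Let $Z$ have i.i.d.\ $\caN(0,N^{-1})$ entries. By transposing, we take all matrices in this appendix to be $n\times n'$. Fix $\delta=1/500$ and write $\caA=\caA_\delta$. For $\bsa\in\caA$, let $\zeta_j(\bsa)$ be the statistic $\zeta_j$ of the rectangular diagonal matrix $\diag(\bsa)$.

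\begin{lem}\label{lem:relax}
There are constants $c,C,t_*>0$, depending only on $d_0$, such that the following holds for $N^{-1/10}\leq t\leq t_*$. Let $\varphi$ be a measurable function of the spectrum with values in $[0,1]$, let $\Psi(\bsa)=\E\varphi(\diag(\bsa)+\sqrt tZ)$, and let $J=\lceil t^{-2}\log^2N\rceil$. Then, for $\bsa^0,\bsa^1\in\caA$,
\[
|\Psi(\bsa^1)-\Psi(\bsa^0)|\leq Ct^{-7}\Big(\sum_{j\leq J}e^{-ct^2j}\,|\zeta_j(\bsa^1)-\zeta_j(\bsa^0)|+N^{-1/100}\Big).
\]
\end{lem}

\begin{proof}
Let $\bsh=\bsa^1-\bsa^0$. The definition of $\caA$ gives
\begin{equation}\label{eq:h}
\|\bsh\|_1\leq CN^\delta,\qquad\|\bsh\|_2^2\leq CN^{-1+2\delta},\qquad\|\bsh\|_3^3\leq CN^{-2+3\delta}\log N.
\end{equation}
It suffices to bound the directional derivative $\partial_\bsh\Psi(\bsa)$ at each point $\bsa$ of the segment from $\bsa^0$ to $\bsa^1$. Write $A=\diag(\bsa)$ and $W=\diag(\bsh)$.

\emph{Step 1: a conditional expectation and its gradient.} Let $U$ and $V$ be independent Haar orthogonal matrices, and define
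\[
Y_s=UAV^T+\sqrt sZ,\qquad\Xi_s(y)=\E[UWV^T\mid Y_s=y].
\]
For $s\leq t/2$, the gradient of $y\mapsto\E\varphi(y+\sqrt{t-s}\,Z)$ has Frobenius norm at most $\sqrt{2N/t}$. The expectation of this function at $Y_s$ is $\Psi(\bsa)$. Differentiating and conditioning on $Y_s$, we obtain
\begin{equation}\label{eq:deriv}
|\partial_\bsh\Psi(\bsa)|\leq\sqrt{2N/t}\ \E\|\Xi_s(Y_s)\|_F .
\end{equation}

Let $p_s$ be the density of $Y_s$. Both $p_s$ and $p_s\Xi_s$ solve the heat equation $\partial_s=\frac1{2N}\Delta$, so
\[
\Big(\partial_s-\frac1{2N}\Delta\Big)\big(p_s\|\Xi_s\|_F^2\big)=-\frac1N\,p_s\|\nabla\Xi_s\|^2,
\]
where $\|\nabla\Xi_s\|$ is the Hilbert--Schmidt norm of the differential. We may integrate this identity, since $p_s$ has Gaussian tails and $\Xi_s$ is bounded with bounded derivatives. As $\|\Xi_s\|_F\leq\|\bsh\|_2$, there is $s\in[t/4,t/2]$ with $\E\|\nabla\Xi_s(Y_s)\|^2\leq4N\|\bsh\|_2^2/t$. We fix this $s$.

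The map $\Xi_s$ satisfies $\Xi_s(OyO')=O\,\Xi_s(y)\,O'$ for orthogonal $O,O'$. Taking diagonal sign matrices shows that it maps $\diag(x_1,\dots,x_n)$ to a diagonal matrix $\diag(\xi_1,\dots,\xi_n)$. Now rotate the coordinates $k,l$ on both sides. This shows that the differential maps $E_{kl}+E_{lk}$ to $\frac{\xi_k-\xi_l}{x_k-x_l}(E_{kl}+E_{lk})$, where $E_{kl}$ are the matrix units. Letting $x_k$ be the singular values of $Y_s$, we get
\begin{equation}\label{eq:energy}
\E\sum_{k<l}\Big(\frac{\xi_k-\xi_l}{x_k-x_l}\Big)^2\leq\frac{CN^{2\delta}}t,\qquad\|\xi\|_3\leq\|\bsh\|_3 .
\end{equation}
The second bound is Jensen's inequality for the Schatten $3$-norm.

\emph{Step 2: local averages.} If $t_*$ is small, all $x_k$ lie in a fixed compact interval $\mathcal I\subset(0,\infty)$, except on an event of probability $e^{-cN}$. That event contributes negligibly to \eqref{eq:deriv}, and we work on its complement. Let $\ell=N^{-1/6}$. For $x,y\in\mathcal I$ and $z=x+\ii\ell$, set
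\[
\mathcal K(x,y)=\im\frac y{y^2-z^2}\asymp\frac\ell{(x-y)^2+\ell^2},\qquad
\caD(x)=\sum_l\mathcal K(x,x_l),\qquad
\bar\xi(x)=\frac1{\caD(x)}\sum_l\mathcal K(x,x_l)\,\xi_l .
\]
Note that $\caD(x)\geq cN\ell$. Call $k$ \emph{good} if $\caD(x_k)\geq N\ell^{1/2}$. For good $k$, Jensen's inequality gives
\[
N\big(\xi_k-\bar\xi(x_k)\big)^2\leq C\ell^{1/2}\sum_{l\neq k}\Big(\frac{\xi_k-\xi_l}{x_k-x_l}\Big)^2 .
\]
An interval of length $\ell$ that contains a point $x_k$ with $k$ not good contains at most $CN\ell^{3/2}$ of the points. So at most $CN\ell^{1/2}$ indices are not good. By H\"older's inequality, \eqref{eq:h}, and \eqref{eq:energy}, they contribute at most $C\ell^{1/6}N^{2\delta}\log N$ to $N\|\xi\|_2^2$. Since $1/72-\delta>1/100$, we conclude that
\begin{equation}\label{eq:xi}
\sqrt N\,\E\|\xi\|_2\leq N\,\E\sup_{x\in\mathcal I}|\bar\xi(x)|+Ct^{-1/2}N^{-1/100}.
\end{equation}

\emph{Step 3: the resolvent.} For a matrix $Y$, let $H(Y)=\left(\begin{smallmatrix}0&Y\\Y^T&0\end{smallmatrix}\right)$. Let $R=(H(Y_s)-z)^{-1}$, with blocks $R_{11},R_{12},R_{21},R_{22}$. Then
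\begin{equation}\label{eq:resolvent}
\caD(x)\bar\xi(x)=\E\big[\im\Tr\big((UWV^T)^TR_{12}\big)\bigm|Y_s\big],\qquad\im\Tr R_{11}\asymp\caD(x).
\end{equation}
To find the laws of the two traces as functions of $x$, we may take $U$ and $V$ to be identity matrices. For a deterministic $B$, the Gaussian Poincar\'e inequality bounds the standard deviations of $\Tr BR$ and of its $x$-derivative by $CN^{-1/2}\ell^{-2}\|B\|_F$ and $CN^{-1/2}\ell^{-3}\|B\|_F$. Hence
\begin{equation}\label{eq:conc}
\E\sup_{x\in\mathcal I}|\Tr BR-\E\Tr BR|\leq CN^{-1/2}\ell^{-3}\|B\|_F .
\end{equation}

Define
\[
z_1=z+\frac sN\,\E\Tr R_{22},\qquad z_2=z+\frac sN\,\E\Tr R_{11},\qquad\varpi=z_1z_2 .
\]
We have $z_1-z_2=-s(n'-n)/(Nz)$, and so $\im z_1\geq\im z_2\geq\ell$. Gaussian integration by parts in the identity $(H(Y_s)-z)R=I$ gives
\[
\big(H(A)-\diag(z_1I_n,z_2I_{n'})\big)\,\E R=I+O(N^{-1}\ell^{-3})
\]
in operator norm. The error consists of the covariances of $N^{-1}\Tr R_{ii}$ with $R$, and of $N^{-1}$ times products of two blocks of $R$, one of them transposed. The matrix in parentheses has an inverse of norm at most $\ell^{-1}$, which we compute in $2\times2$ blocks. This yields
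\begin{equation}\label{eq:subord}
\frac1N\E\Tr R_{11}=\frac1N\sum_k\frac{z_2}{a_k^2-\varpi}+O(N^{-1}\ell^{-4}),\qquad
\E\Tr W^TR_{12}=\sum_k\frac{h_ka_k}{a_k^2-\varpi}+O(N^{-1+\delta}\ell^{-4}).
\end{equation}

Take imaginary parts in the first formula and use $N^{-1}\ell^{-4}=o(\ell)$. We find
\[
\im z_2\geq\frac sN\sum_k\frac{a_k^2\im z_2+|z_2|^2\im z_1}{|a_k^2-\varpi|^2},
\qquad\text{and hence}\qquad
\frac sN\sum_k\frac{a_k^2+|z_2|^2}{|a_k^2-\varpi|^2}\leq1 .
\]
This has two consequences. First, by \eqref{eq:subord} and the Cauchy--Schwarz inequality, $|z_1|,|z_2|\leq C$. Thus
\begin{equation}\label{eq:imvarpi}
|\im\varpi|\leq C\big(\ell+N^{-1}\E\im\Tr R_{11}\big).
\end{equation}
Second, $\dist(\varpi,[d_-,d_+])\geq c_1t^2$ for a small constant $c_1$. Indeed, if the distance were less than $y=c_1t^2$, then at least $cNy^{3/2}$ of the $a_k^2$ would lie within $3y$ of $\varpi$, because $\bsa\in\caA$. The last sum, with its prefactor, would then be at least $cty^{-1/2}>1$.

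Define
\[
\Theta=\sup\Big\{\Big|\sum_k\frac{h_ka_k}{|a_k^2-\varpi'|^2}\Big|:\ \dist(\varpi',[d_-,d_+])\geq c_1t^2\Big\}.
\]
The imaginary part of the second sum in \eqref{eq:subord} is at most $\Theta\,|\im\varpi|$ in absolute value. Combining \eqref{eq:resolvent}--\eqref{eq:imvarpi} with $\caD\geq cN\ell$, we get
\[
N\,\E\sup_{x\in\mathcal I}|\bar\xi(x)|\leq C\Theta\,(1+N^{-1}\ell^{-4})+CN^{-1+\delta}\ell^{-5}.
\]
With \eqref{eq:deriv} and \eqref{eq:xi}, this gives
\begin{equation}\label{eq:Theta}
|\partial_\bsh\Psi(\bsa)|\leq Ct^{-1/2}\Theta+Ct^{-1}N^{-1/100}.
\end{equation}

\emph{Step 4: bounding $\Theta$.} Fix $\varpi'$ as in the definition of $\Theta$. Let $f$ be the primitive of $(\mu-\varpi')^{-1}(\mu-\overline{\varpi'})^{-1}$ that vanishes at $d_-$. It is analytic in the complex $c_1t^2/2$-neighborhood of $[d_-,d_+]$, where $|f|,|f'|\leq Ct^{-4}$ and $|f''|\leq Ct^{-6}$. By Taylor's formula,
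\[
2\sum_k\frac{h_ka_k}{|a_k^2-\varpi'|^2}=\sum_k\Big(f\big((a_k^1)^2\big)-f\big((a_k^0)^2\big)\Big)+O\big(t^{-6}\|\bsh\|_2^2\big).
\]
Analyticity gives $f=c_0+\sum_{j\geq1}c_jP_j$ with $|c_j|\leq Ct^{-4}e^{-2ct^2j}$. On $\caA$ we have $|P_j(a_k^2)|\leq2\exp(CjN^{-1/3+\delta})\leq2e^{ct^2j}$, so the terms with $j>J$ are negligible. Therefore
\[
\Theta\leq Ct^{-4}\sum_{j\leq J}e^{-ct^2j}\,|\zeta_j(\bsa^1)-\zeta_j(\bsa^0)|+Ct^{-6}N^{-1+2\delta}.
\]
Inserting this in \eqref{eq:Theta} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:LR}}\label{app:LR}

We first note that a Gaussian component of the noise gives one of the data. Suppose that $X=\sqrt{1-t}\,\wh X+\sqrt tZ$, and let $t'=t/(1-t)$. The matrix $(I+\lambda\bsu\bsu^T)^{1/2}Z$ has the law of $Z+\sqrt\lambda\,\bsu\bsg^T$, where $\bsg\sim\caN(0,N^{-1}I_N)$ is independent of $Z$. Hence, in both models with $\sigma=1$,
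\begin{equation}\label{eq:decomp}
\frac Y{\sqrt{1-t}}\overset{d}{=}A+\sqrt{t'}Z,\qquad A=\wh X+\bsu(\gamma\wh X^T\bsu+\wh\bsv)^T .
\end{equation}
Here $(\gamma,\wh\bsv)=(0,\sqrt{\lambda/(1-t)}\,\bsv)$ in the additive model, and $(\gamma,\wh\bsv)=(\sqrt{1+\lambda}-1,\sqrt{\lambda t'}\,\bsg)$ in the multiplicative model. In both cases $2\gamma+\gamma^2+\|\wh\bsv\|^2=\lambda/(1-t)+o(1)$ w.o.p. For small $t$, Lemmas \ref{lem:spike} and \ref{lem:CLT} can thus be applied to $A$ conditionally on $\bsg$.

\subsection{A four moment theorem in total variation}

\begin{lem}\label{lem:four}
Suppose that two subcritical models differ only in their noise, and that they have the same constants $w_3$ and $w_4$. Then the laws of their spectra are within $O(N^{-c})$ in total variation.
\end{lem}

\begin{proof}
We may take $\sigma=1$. If $M<N$, then $YY^T$ is a function of $(XX^T,X\bsv)$ in the additive model and of $XX^T$ in the multiplicative model. If $M>N$, then $Y^TY$ is a function of $(X^TX,X^T\bsu)$ in both models. So Theorem \ref{thm:smooth} applies, with $t=N^{-\epsilon}$ for a small $\epsilon$ chosen below.

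By \eqref{eq:decomp}, it suffices to compare $\E\Psi(A)$ for two laws of $\wh X$. Here $\Psi$ is the function of Lemma \ref{lem:relax} at time $t'$, evaluated at the singular values of $A$. The two laws of $\sqrt N\wh X_{ij}$ are centered with variance $1+O(N^{-10})$, and their third and fourth moments differ by $O(N^{-1/2})$. In both cases $A$ is rigid.

\emph{Step 1: a smooth substitute for $\Psi$.} Let $L=Ct^{-7}$ and, for $y\in\R^J$,
\begin{equation}\label{eq:ext}
\Phi_0(y)=\min\Big\{1,\ \inf_{\bsa\in\caA}\Big(\Psi(\bsa)+L\sum_{j\leq J}e^{-ct^2j}|y_j-\zeta_j(\bsa)|\Big)\Big\}.
\end{equation}
By Lemma \ref{lem:relax}, $|\Phi_0(\zeta(\bsa))-\Psi(\bsa)|\leq LN^{-1/100}$ on $\caA$. Convolve $\Phi_0$ with a Gaussian of standard deviation $t/(LJ)$ in each coordinate. This changes it by at most $t$ and gives a function $\Phi_1$ whose partial derivatives up to order five are $O(t^{-C})$. In this proof the exponents $C$ do not depend on $\epsilon$.

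Let $f_j(x)$ be $P_j(x^2)$ times a smooth even cutoff. We take the cutoff to be $1$ when $|x|$ is within $J^{-2}$ of $[\sqrt{d_-},\sqrt{d_+}]$, and $0$ at distance more than $2J^{-2}$. Markov's inequality gives $\|f_j^{(m)}\|_\infty\leq C_mJ^{2m}$ for $j\leq J$. Define
\[
\Phi(\wh X)=\Phi_1\Big(\Big(\tfrac12\Tr f_j(H(A))-\int P_j\,\dd\varrho\Big)_{j\leq J}\Big).
\]
When the singular values of $A$ lie in $\caA$, we have $|\Phi(\wh X)-\Psi(A)|\leq t+LN^{-1/100}$.

\emph{Step 2: derivatives.} Let $\partial_{kl}$ be the derivative in $\wh X_{kl}$. We claim that, deterministically,
\begin{equation}\label{eq:derivs}
|\partial_{kl}^m\Phi|\leq t^{-C}\quad(m\leq5),\qquad\sum_{k,l}|\partial_{kl}^3\Phi|\leq t^{-C}N^{3/2}.
\end{equation}
We have $\partial_{kl}H(A)=\bsx_k\bsy_l^T+\bsy_l\bsx_k^T$, where $\bsx_k=((I+\gamma\bsu\bsu^T)\bse_k,0)$ and $\bsy_l=(0,\bse_l)$. By Duhamel's formula, $\partial_{kl}^m\Tr e^{\ii\xi H(A)}$ is $(\ii\xi)^m$ times an average of sums of $2^m$ products. Each product has $m$ factors of the form $\bsx_k^TU\bsx_k$, $\bsy_l^TU\bsy_l$, or $\bsx_k^TU\bsy_l$, where the $U$ are symmetric unitary matrices that do not depend on $k,l$. Fourier inversion and the chain rule give the first bound.

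For odd $m$, each product contains a factor $\bsx_k^TU\bsy_l$, and $\sum_{k,l}|\bsx_k^TU\bsy_l|\leq CN^{3/2}$ by the Cauchy--Schwarz inequality. Every term of $\partial^3_{kl}\Phi$ contains a derivative of odd order of a trace, so the second bound follows.

\emph{Step 3: interpolation.} For $\theta\in[0,1]$, draw each entry independently from the second law with probability $\theta$, and from the first law otherwise. The $\theta$-derivative of $\E\Phi$ is the sum over $(k,l)$ of the change in $\E\Phi$ when that entry switches from the first law to the second. Expand each term to fourth order about $\wh X_{kl}=0$.

The terms of order at most two contribute $O(t^{-C}N^{-9})$. Those of order four and the remainders contribute $O(t^{-C}N^{-1/2})$. The terms of order three have coefficients $O(N^{-2})$. Restoring the entry $\wh X_{kl}$ changes $\partial_{kl}^3\Phi$ by $O(t^{-C}N^{-1/2})$ in mean, so by \eqref{eq:derivs} these terms also contribute $O(t^{-C}N^{-1/2})$.

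The distance in total variation is therefore $O(t+t^{-7}N^{-1/100}+t^{-C}N^{-1/2})$. This is $O(N^{-\epsilon})$ for small $\epsilon$.
\end{proof}

\subsection{Identification of the likelihood ratio}

Fix a small $\tau>0$ and consider either of the two models. Since $w_4>1+w_3^2$, there is a finitely supported law with mean $0$, variance $1$, third moment $w_3(1-\tau)^{-3/2}$, and fourth moment $w_4^\tau=3+(w_4-3)(1-\tau)^{-2}$. Let $\sqrt N\wh X$ have i.i.d.\ entries with this law. Finite Gaussian mixtures with a common variance satisfy Assumption \ref{assump}.

Comparing $X$ with $\sqrt{1-\tau}\,\wh X+\sqrt\tau Z$ by Lemma \ref{lem:four}, and then using Lemma \ref{lem:CLT}, we find that
\begin{equation}\label{eq:weak}
\zeta\Rightarrow\Gamma_{\vartheta_i}\quad\text{in }\ell^1_\rho\text{ under }\p_i,\qquad i=0,1,\quad\rho\in(0,1).
\end{equation}

Lemma \ref{lem:four} also allows us to replace $\sigma X$ by $\sqrt{\sigma^2-\tau}\,\wh X+\sqrt\tau Z$. As in \eqref{eq:decomp}, model $i$ then becomes $\sqrt{1-\tau}\,(A_i+\sqrt{\tau'}Z)$, with the same $\tau'=\tau/(1-\tau)$ for $i=0,1$. The matrix $A_i$ is rigid, and $\zeta(A_i)\Rightarrow\Gamma_{\vartheta_i^\tau}$ by Lemma \ref{lem:CLT}, where
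\[
\vartheta^\tau=\big(w_4^\tau,\ \beta/(1-\tau),\ \alpha/(1-\tau)\big).
\]

Let $\varphi$ be any sequence of $[0,1]$-valued functions of the spectrum. Apply Lemma \ref{lem:relax} and the construction \eqref{eq:ext} at the fixed time $\tau'$. We obtain functions $\Phi_0$ with values in $[0,1]$, the same for both models, such that $\int\varphi\,\dd\p_i=\E\Phi_0(\zeta(A_i))+o(1)$. They are Lipschitz on a fixed space $\ell^1_\rho$, uniformly in $N$. Weak convergence in a separable metric space is uniform over such functions, so
\[
\int\varphi\,\dd\p_i=\int\Phi_0\,\dd\Gamma_{\vartheta_i^\tau}+o(1),\qquad i=0,1 .
\]

Let $p_i$ be the density of $\p_i$ with respect to $\p_0+\p_1$. For $y\in\R$, take $\varphi=\mathbf 1\{p_1>e^yp_0\}$, and let $N\to\infty$ and then $\tau\to0$. Since $\Gamma_\vartheta$ is continuous in total variation,
\begin{equation}\label{eq:NP}
\limsup_{N\to\infty}\int(p_1-e^yp_0)_+\,\dd(\p_0+\p_1)\leq\sup_E\big(\Gamma_{\vartheta_1}(E)-e^y\,\Gamma_{\vartheta_0}(E)\big).
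\end{equation}
For $y=0$, this bounds $\limsup d_{TV}(\p_0,\p_1)$ by $d_{TV}(\Gamma_{\vartheta_0},\Gamma_{\vartheta_1})$. The matching lower bound follows from \eqref{eq:weak}, because total variation is lower semicontinuous under weak convergence.

Let $\Lambda=\log(\dd\Gamma_{\vartheta_1}/\dd\Gamma_{\vartheta_0})$, which is continuous on $\ell_\rho^1$ for $\rho$ close to $1$, and let $E_y=\{\Lambda(\zeta)>y\}$. For all but countably many $y$, \eqref{eq:weak} shows that $\p_1(E_y)-e^y\p_0(E_y)$ converges to the right side of \eqref{eq:NP}. Subtracting, we get
\[
\int_{E_y\triangle\{p_1>e^yp_0\}}|p_1-e^yp_0|\,\dd(\p_0+\p_1)\to0 .
\]
Fix $\eta>0$. Since $p_0+p_1=1$, the integrand is bounded below where $|\log(p_1/p_0)-y|\geq\eta$. So, under both laws, it has vanishing probability that $y$ separates $\Lambda(\zeta)$ from $\log(p_1/p_0)$ while $|\log(p_1/p_0)-y|\geq\eta$.

The variable $\Lambda(\zeta)$ is tight under both laws. Letting $y$ range over a sufficiently long and fine finite grid, we conclude that $\log(p_1/p_0)-\Lambda(\zeta)\to0$ in probability. In particular $\log(p_1/p_0)$ is tight under both laws, which gives mutual contiguity. \qed

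\section{Proofs of the lower bounds}\label{app:test}

If $\vartheta_0$ and $\vartheta_1$ have the same $w_4$, then $\Gamma_{\vartheta_1}$ is a translate of $\Gamma_{\vartheta_0}$ by a sequence $(b_j)$. With $\Delta^2=\sum_jb_j^2/\nu_j$ and $m_j$ the means under $\Gamma_{\vartheta_0}$,
\begin{equation}\label{eq:shift}
\Lambda=\sum_j\frac{b_j}{\nu_j}(\zeta_j-m_j)-\frac{\Delta^2}2,\qquad
1-d_{TV}(\Gamma_{\vartheta_0},\Gamma_{\vartheta_1})=\erfc\Big(\frac\Delta{2\sqrt2}\Big).
\end{equation}
The smallest error of a spectral test is $1-d_{TV}(\p_0,\p_1)$. By Theorem \ref{thm:LR}, it converges to $\erfc(\Delta/(2\sqrt2))$, and by \eqref{eq:weak} the LSS test $\{\Lambda(\zeta)>0\}$ attains this limit.

\subsection{Proof of Theorem \ref{thm:test}}

Here $b_j=\beta^j$, so
\[
2\Delta^2=-\log(1-\beta^2)+\beta^2\Big(\frac2{w_4-1}-1\Big),
\]
and \eqref{eq:shift} gives \eqref{eq:error}. The generating function of the Chebyshev polynomials shows that $f_\omega=2\sum_j(\omega/\sqrt d)^jP_j/\nu_j$ up to an additive constant. Hence $L_\omega=2\sum_j\beta^j\zeta_j/\nu_j+o(1)$ in probability. Moreover,
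\[
2\sum_j\frac{\beta^jm_j}{\nu_j}+\Delta^2=-\frac12\log(1-\beta^2)+\frac{(w_4-3)\beta^2}2+\Delta^2=m_\omega .
\]
Thus $\Lambda=\frac12(L_\omega-m_\omega)+o(1)$. \qed

\subsection{Proof of Theorem \ref{thm:trans}}

Changing the signs of rows and columns preserves the spectrum. Since $g$ is symmetric and $q$ is odd, we may assume that all entries of $\bsu$ and $\bsv$ are positive. The entries of $\sqrt N\wt Y$ are then i.i.d.\ copies of $q(x+\theta)$, where $x\sim g$. Here $\theta=0$ under $\boldsymbol H_0$, and $\theta=\sqrt{\omega/M}$ under $\boldsymbol H_1$. By Taylor's formula and symmetry, the mean and the variance of $q(x+\theta)$ are
\[
\bar q=\theta M_q+O(\theta^3),\qquad\sigma^2=1+\theta^2(H_q-M_q^2)+O(\theta^3).
\]
Therefore $\wt Y=\sigma(\wt X\pm\sqrt{\wt\lambda}\,\bsu\bsv^T)$ exactly, where $\wt\lambda=M\bar q^2/\sigma^2$ and the entries of $\sqrt N\wt X$ have the law of $(q(x+\theta)-\bar q)/\sigma$.

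We check Assumption \ref{assump} for this law, uniformly in $N$. Its moments are bounded, and its third and fourth moments are $O(N^{-1/2})$ and $\E q^4+O(N^{-1/2})$.

For condition 2, choose a continuous function $0\leq\chi\leq1$, compactly supported in the open set $\{q'\neq0\}$, with $\int\chi g>r_0$. The image of the measure $\chi(x)g(x-\theta)\,\dd x$ under $(q-\bar q)/\sigma$ has a continuous density. As $\theta\to0$, these densities converge uniformly to a continuous, compactly supported function $\wt g$ of mass $\int\chi g$. So we may take $g_0=(\wt g-\eta)_+$ for a small $\eta>0$.

Condition 3 is trivial if $q$ is bounded. Otherwise, for large $|y|$ the equation $q(x)=y$ has a single solution, and it satisfies $|x|\leq C|y|$ and $|q'(x)|\geq c$. The density of $q(x+\theta)$ at $y$ is $g(x-\theta)/|q'(x)|$, whose logarithmic derivative in $y$ is $O(|y|^C)$.

Theorem \ref{thm:LR} now applies with
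\[
\vartheta_0=(\E q^4,0,0),\qquad\vartheta_1=\big(\E q^4,\ \beta_q,\ \omega(H_q-M_q^2)/\sqrt{d_0}\big).
\]
The shifts are $b_1=\omega H_q/\sqrt{d_0}$ and $b_j=\beta_q^j$ for $j\geq2$. Hence $\Delta=\Delta_q$ in \eqref{eq:shift}. \qed

\end{document}
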